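# Convergence of the Deterministic-Scan Gibbs Sampler on Continuous Pyramids and Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs sampler for the uniform distribution on the solid simplex, and on the unit $\ell_p$ ball in $\mathbf R^d$, with $p>0$ fixed and $d\to\infty$. Random scan needs order $d\log d$ updates. We prove that deterministic scan has a total variation cutoff at $d^3\log d/(4\pi^2p(p+1))$ updates, where $p=1$ for the simplex. The window is of order $d^3$, the limit profile is explicit, and the centre of the ball is asymptotically a worst starting point. More generally, for every starting point and all times much larger than $d^3$, the distance to stationarity is asymptotically an explicit function of the $p^{\rm th}$ absolute moments of the coordinates.

**Keywords.** Gibbs sampler, deterministic scan, cutoff, limit profile, Dirichlet distribution, coordinate hit-and-run

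## 1. Introduction.

A Gibbs sampler can visit its coordinates at random or in a fixed cyclic order, and the choice can greatly affect its running time. Roberts and Rosenthal (2015) showed this with their *discrete pyramid*, the uniform distribution on $\{y\in\{0,1\}^d:\sum_i y_i\le1\}$. There random scan needs order $d$ updates and deterministic scan needs order $d^3$. He et al. (2016) gave further examples, and Sun and Ye (2021) found a similar gap for coordinate descent. Gaitonde and Mossel (2024) proved that, for spectral gaps, the factor $d^2$ is the largest possible.

Roberts and Rosenthal reach the pyramid in two steps. They begin with a continuous simplex, updated two coordinates at a time, and make it discrete. They then relax $\sum_i y_i=1$ to $\sum_i y_i\le 1$, so that single coordinates can be updated. Taking only the second step gives a fourth example, the *continuous pyramid*
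$$\Big\{y\in\mathbf R^d:\ y_i\ge0,\ \sum_i y_i\le1\Big\}.$$
We ask how its deterministic-scan Gibbs sampler converges, and how much of the answer can be read from the discrete pyramid.

At times $t\gg d^3$, the discrete pyramid determines the answer completely. A starting point $y$ defines a distribution on the discrete pyramid, with mass $y_i$ at the $i^{\rm th}$ unit vector and the rest at the origin. Let $\chi_t^2$ be the chi-square divergence from uniformity of the discrete sampler, started from this distribution, after $t$ updates. We prove that the continuous sampler is at total variation distance
$$\operatorname{erf}\Big(\sqrt{(d+1)\chi_t^2/8}\Big)+o(1)$$
from stationarity, uniformly in $y$, whenever $d\to\infty$ and $t/d^3\to\infty$. If instead $t/d^3\to0$, the distance tends to $1$ from every starting point.

The proof also covers the ball $\{\sum_i|y_i|^p\le1\}$, for each fixed $p>0$. For fixed $\lambda\in\mathbf R$, the worst-case distance after
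$$\frac{d^3(\log d+2\lambda)}{4\pi^2p(p+1)}\quad\text{updates tends to}\quad \operatorname{erf}\Big(\frac{e^{-\lambda}}{2\sqrt p}\Big).$$
In particular, on the Euclidean ball the usual deterministic-scan Gibbs sampler needs asymptotically $d^3\log d/(24\pi^2)$ updates.

The closest earlier results on continuous spaces concern random scans. Smith (2014) proved that the pairwise sampler on the simplex mixes in order $d\log d$ updates. Chen et al. (2026, Corollary 5.6) proved an $O(d\log d)$ bound for the continuous pyramid. Caputo, Labbé and Lacoin (2020) proved cutoff for random updates of adjacent pairs along a path, with a symmetric log-concave Beta splitting law. Our chain is non-reversible, has the geometry of a circle, and allows any fixed Beta splitting law. The law arising from the Euclidean ball is neither symmetric nor log-concave.

On discrete spaces, Wilson (2003) used a complex eigenfunction to prove a lower bound of order $d^3\log d$ for the Rudvalis shuffle, whose single-card motion resembles the discrete pyramid. Lacoin (2016) obtained a Gaussian cutoff profile for symmetric exclusion on a circle, and Defant (2026) proved cutoff for adjacent transpositions on a circle. We know of no earlier cutoff theorem for the samplers considered here. Borrowed techniques are credited where they are used.

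Throughout, time is counted in individual updates. Section 2 puts the examples in a common form. Sections 3 and 4 compute first and second moments. Section 5 bounds total variation distance by a change of variables, and treats random scan. Section 6 proves the main results, and Section 7 discusses them.

## 2. Continuous Pyramid Example.

Fix $\alpha,\beta>0$. The states are probability vectors on $\{0,1,\dots,d\}$, and we call coordinate $0$ the *slack*. Put
$$a_0=\beta,\qquad a_1=\dots=a_d=\alpha,\qquad N=\alpha d+\beta,\qquad \nu=a/N,$$
$$\theta=\frac{\alpha}{\alpha+\beta},\qquad \mu=\frac N{\alpha+\beta}=\theta d+1-\theta .$$
The target is $\Pi=\text{Dirichlet}(a)$, which has mean $\nu$.

Let $B_1,B_2,\dots$ be independent Beta$(\alpha,\beta)$ variables. Update $t$ takes a coordinate $i_t\in\{1,\dots,d\}$, forms the *pooled mass* $S_t=X_{t-1}(i_t)+X_{t-1}(0)$, and sets
$$X_t(i_t)=B_tS_t,\qquad X_t(0)=(1-B_t)S_t .$$
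We write this linear map as $X_t=M_tX_{t-1}$, and also apply it to signed vectors. Except in Section 5, we use the deterministic scan $i_t\equiv t \pmod d$. By symmetry, all fixed orders are equivalent. For $X_0=x$, let
$$\Delta_t(x)=\|\mathcal L(X_t)-\Pi\|_{TV}.$$

This family contains the following examples.

* **The continuous pyramid.** Take $\alpha=\beta=1$ and $x_i=y_i$ for $i\ge1$.

* **The $\ell_p$ ball.** Take $\alpha=1/p$, $\beta=1$ and $x_i=|y_i|^p$. Indeed, the $p^{\rm th}$ power of a uniform variable on $[0,1]$ is Beta$(1/p,1)$. Once every coordinate has been updated, the signs are fair coin tosses independent of the magnitudes, so they do not affect the distance.

* **The simplex with $d+1$ coordinates,** updated in the pairs $(1,2),(2,3),\dots,(d+1,1)$. This is the scan that Roberts and Rosenthal (2015, Section 4.2) apply to the discrete simplex. Regard the coordinate shared by two consecutive pairs as the slack. The mass left behind at time $t$ is next used at time $t+d$. So, after a deterministic relabelling at each time, this is the case $\alpha=\beta=1$.

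* **The sphere in $\mathbf R^{d+1}$,** with the same pairs rotated by independent uniform angles. The squared coordinates give the case $\alpha=\beta=1/2$, and the signs behave as for the ball.

All limits are as $d\to\infty$, along arbitrary sequences $x=x(d)$, so they are uniform in the starting point. The constants $c,C>0$ depend only on $\alpha,\beta$, and $d$ is taken large. Vectors are multiplied and divided coordinatewise, $e_j$ is a unit vector, $\langle\cdot,\cdot\rangle$ is the ordinary inner product, and
$$\|f\|^2=\sum_i a_if(i)^2\le N\|f\|_\infty^2 .$$

We use four standard facts about $G\sim\Pi$. Each follows by writing $G$ as a normalised vector of independent Gamma variables.

* **(D1)** The covariance matrix of $G$ is $(\operatorname{diag}\nu-\nu\nu^T)/(N+1)$. In particular, $\operatorname{Var}(N\langle G,f\rangle)\le\|f\|^2$.
* **(D2)** If $\langle\nu,f\rangle=0$ and $\|f\|_\infty/\|f\|\to0$, then $N\langle G,f\rangle/\|f\|$ is asymptotically standard normal.
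* **(D3)** With probability tending to one, $\min_iG(i)\ge d^{-C}$ and $G(0)\ge d^{-2}$.
* **(D4)** For $i\ge1$, the fraction $G(i)/(G(i)+G(0))$ is Beta$(\alpha,\beta)$. It is independent of the vector obtained from $G$ by merging coordinates $i$ and $0$.

## 3. The Mean Process.

Define
$$m_t=\frac{\mathbf EX_t}{\nu}-1,\qquad \sigma_t(x)=\|m_t\| .$$
When $\alpha=\beta=1$, the vector $\mathbf EX_t$ is the law of the discrete pyramid sampler, and $\sigma_t^2=(d+1)\chi_t^2$.

Set $S_t=0$ for $t\le0$. The pooled masses satisfy
$$S_t=b_t+B_{t-d}S_{t-d}+(1-B_{t-1})S_{t-1},\qquad t\ge1, \tag{1}$$
where $b_1=x_0+x_1$, $b_i=x_i$ for $2\le i\le d$, and $b_t=0$ for $t>d$.

Let $u(n)$ be the probability that $n$ is visited by a walk from $0$ whose steps are $d$ with probability $\theta$ and $1$ otherwise. Thus $u(n)=0$ for $n<0$, $u(0)=1$, and
$$u(n)=\theta u(n-d)+(1-\theta)u(n-1),\qquad n\ge1 .$$
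Since $B_s$ is independent of $S_s$, we have $\mathbf ES_t=\sum_sb_su(t-s)$. Put
$$\bar R_t=\mu\,\mathbf ES_t-1 .$$
For $t\ge d$ we have $m_t(0)=\bar R_t$, and $m_t(i)=\bar R_s$ where $s\le t$ is the last time that $i$ was updated.

### 3.1. The characteristic roots.

Choose $c_0>0$ with $(1-\theta)e^{c_0}<1$. On the half-plane $\operatorname{Re}\zeta\le c_0$, the function
$$L(\zeta)=\operatorname{Log}\frac{1-(1-\theta)e^\zeta}{\theta}$$
and its derivative are bounded, and $L(0)=0$. So for large $d$, the map $\zeta\mapsto(2\pi\mathrm ik+L(\zeta))/d$ is a contraction of this half-plane. Let $\zeta_k$ be its fixed point and $z_k=e^{\zeta_k}$, for $-d/2<k\le d/2$.

Each $z_k$ solves $\theta z^d+(1-\theta)z=1$. If $z_k=z_l$, then $\zeta_k-\zeta_l=2\pi\mathrm i(k-l)/d$, which forces $k=l$. We have therefore found all $d$ roots, and they are simple. The equation gives $|z_k|\ge1$, and boundedness of $L$ gives $|z_k|^d\le C$. Since $|L(\zeta)|\le C|\zeta|$,
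$$\zeta_k=\frac{2\pi\mathrm ik}d+O\Big(\frac{|k|}{d^2}\Big),\qquad |z_k^d-z_k|=\frac{|1-z_k|}\theta\le\frac{C|k|}d. \tag{2}$$

Let $\omega_k=\operatorname{Im}\zeta_k$. Taking real parts in the fixed point equation gives $d\operatorname{Re}\zeta_k=\operatorname{Re}L(\mathrm i\omega_k)+O(\operatorname{Re}\zeta_k)$. That is,
$$\operatorname{Re}\zeta_k=\frac{1+O(1/d)}{2d}\,\log\Big(1+\frac{2(1-\theta)}{\theta^2}(1-\cos\omega_k)\Big).$$
Define
$$\gamma=\frac{2\pi^2(1-\theta)}{\theta^2d^3}=\frac{2\pi^2\beta(\alpha+\beta)}{\alpha^2d^3}.$$
Then
$$\operatorname{Re}\zeta_k\ge \frac{ck^2}{d^3},\qquad \operatorname{Re}\zeta_{\pm1}=\gamma\,(1+O(1/d)),\qquad \operatorname{Re}\zeta_k\ge2\gamma\quad(|k|\ge2). \tag{3}$$

Partial fractions applied to the generating function of $u$ give, for $n\ge0$,
$$u(n)=\sum_k\frac{z_k^{-n}}{\theta dz_k^d+(1-\theta)z_k}. \tag{4}$$
The term $k=0$ equals $1/\mu$. Every denominator has modulus at least $cd$, and those with $k=\pm1$ equal $\mu(1+O(1/d))$.

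### 3.2. Decay of the means.

From (2)–(4), for $t\ge d^3$,
$$\|m_t\|_\infty\le Ce^{-ct/d^3},\qquad |\bar R_{t-d}-\bar R_{t-1}|\le \frac Cd\,e^{-ct/d^3}. \tag{5}$$

Write $\tilde u(n)=u(n)-1/\mu$. By (3) and (4), for $n\ge1$,
$$|\tilde u(n)|\le \frac Cd\sum_{k\ge1}e^{-ck^2n/d^3}\le C\sqrt{d/n}\;e^{-cn/d^3}.$$
Also, the sum of $u$ over any $d$ consecutive integers is at most $1/\theta$, since one long step leaves such an interval. So the sum of $\tilde u(n)^2$ over $ld\le n<(l+1)d$ is at most $C(l+1)^{-1/2}e^{-cl/d^2}$. Hence
$$\sum_{n>-d}\tilde u(n)^2\le Cd,\qquad \sum_{n\le t}u(n)^2\le C\Big(1+\sqrt{t/d}+\frac t{d^2}\Big). \tag{6}$$

Finally, fix $\lambda\in\mathbf R$ and put
$$t_\lambda=\Big\lfloor\frac{\frac12\log d+\lambda}{\gamma}\Big\rfloor,\qquad \hat x=x_0+\sum_{j=1}^dx_je^{2\pi\mathrm ij/d}.$$
For $t_\lambda-d<s\le t_\lambda$, the terms with $|k|\ge2$ contribute $O(e^{-3\gamma s/2})$ to $\bar R_s$, by (3). Therefore
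$$\bar R_s=2\operatorname{Re}(\hat x\,z_1^{-s})+o(d^{-1/2}).$$
Over these $d$ values of $s$, the modulus of $z_1^{-s}$ is $(1+o(1))e^{-\lambda}d^{-1/2}$, and its argument makes one turn in equal steps, up to $O(1/d)$. Squaring and summing gives:

**Conclusion 1:** *For fixed $\lambda$, we have $\sigma_{t_\lambda}(x)=\sqrt{2\alpha}\,e^{-\lambda}|\hat x|+o(1)$, uniformly in $x$.*

## 4. Second Moments.

### 4.1. A renewal equation.

Consider (1) with arbitrary deterministic real inputs $b_t$. We use a martingale expansion of the kind familiar from the random average process (Ferrari and Fontes, 1998). Writing $B_s=\theta+(B_s-\theta)$ and solving (1) gives
$$S_t=\mathbf ES_t+\sum_{s<t}(B_s-\theta)\,S_s\,\big(u(t-s-d)-u(t-s-1)\big). \tag{7}$$
The summands are orthogonal. Put
$$v=\operatorname{Var}B_1=\frac{\theta(1-\theta)}{\alpha+\beta+1},\qquad \kappa(n)=\big(u(n-d)-u(n-1)\big)^2 .$$
Then
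$$\mathbf ES_t^2=(\mathbf ES_t)^2+v\sum_{s<t}\kappa(t-s)\,\mathbf ES_s^2. \tag{8}$$

For $n\ge1$, the recursion for $u$ gives
$$\theta(1-\theta)\kappa(n)=\theta\tilde u(n-d)^2+(1-\theta)\tilde u(n-1)^2-\tilde u(n)^2 .$$
Summing over $n>l\ge0$,
$$\theta(1-\theta)\sum_{n>l}\kappa(n)=\theta\sum_{n=l-d+1}^{l}\tilde u(n)^2+(1-\theta)\tilde u(l)^2 .$$
At $l=0$ the right side equals $1-1/\mu$. Its sum over all $l\ge0$ is $O(d^2)$, by (6). Thus
$$v\sum_{n\ge1}\kappa(n)\le\frac1{\alpha+\beta+1}<1,\qquad \sum_{n\ge1}n\,\kappa(n)\le Cd^2. \tag{9}$$
Summing (8), or taking its maximum, over $t\le T$ now shows:

**Conclusion 2:** *For any deterministic inputs in (1), and any $T$,*
$$\sum_{t\le T}\mathbf ES_t^2\le C\sum_{t\le T}(\mathbf ES_t)^2,\qquad \max_{t\le T}\mathbf ES_t^2\le C\max_{t\le T}(\mathbf ES_t)^2 .$$

### 4.2. Early times.

For the sampler itself, the inputs $b_t$ are nonnegative and sum to one. So Conclusion 2, Jensen's inequality and (6) give
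$$\sum_{s\le t}\mathbf ES_s^2\le C\Big(1+\sqrt{t/d}+\frac t{d^2}\Big). \tag{10}$$

As in Wilson (2003), we follow a complex eigenfunction. Let $z=z_1$ and
$$F_t(x)=zx_0+\sum_{l=1}^dz^l\,x_{i_{t+l}} .$$
Then $z^tF_t(X_t)$ is a martingale with increments $(B_t-\theta)S_tz^t(z^d-z)$. If $t=o(d^3)$, then (2), (10) and $|z|\ge1$ show that $F_t(X_t)$ has variance $o(1/d)$.

So, with probability tending to one, $\operatorname{Re}F_t(X_t)$ lies in a deterministic interval of length $o(d^{-1/2})$. Under $\Pi$, by (D2), $\operatorname{Re}F_t$ is asymptotically normal with standard deviation of order $d^{-1/2}$. Under $\Pi$ it therefore lies in that interval with probability tending to zero. That is:

**Conclusion 3:** *If $t/d^3\to0$, then $\inf_x\Delta_t(x)\to1$.*

## 5. The Ratio Process.

In this section the coordinates $i_1,i_2,\dots$ may be any fixed sequence.

### 5.1. Comparison with a stationary chain.

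Let $G_0\sim\Pi$ be independent of the $B_t$, and put $G_t=M_tG_{t-1}$. This is the proportional coupling used by Smith (2014). Update $t$ discards the fraction
$$B_t'=\frac{G_{t-1}(i_t)}{G_{t-1}(i_t)+G_{t-1}(0)} .$$
By (D4), passing from $(G_{t-1},B_t)$ to $(G_t,B_t')$ exchanges two independent variables with the same law. By induction, $G_t,B_1',\dots,B_t'$ are independent, with $G_t\sim\Pi$ and each $B_s'\sim\text{Beta}(\alpha,\beta)$.

Let $A_t$ be the averaging matrix which replaces both $f(i_t)$ and $f(0)$ by $B_t'f(i_t)+(1-B_t')f(0)$. For every vector $f$,
$$M_t(G_{t-1}f)=G_t\,(A_tf),\qquad G_{t-1}=A_t^TG_t. \tag{11}$$
This is a pathwise form of the hidden-temperature representation of De Masi, Ferrari and Gabrielli (2024) for the heat conduction model of Kipnis, Marchioro and Presutti (1982). See also Giardinà, Redig and van Tol (2025).

Define
$$r_t=\frac{X_t}{G_t},\qquad r_t^j=\frac{M_t\cdots M_1e_j}{G_t},\qquad \eta_t=\max_j\|r_t^j-1\|_\infty .$$
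By (11), $r^j_t=A_tr^j_{t-1}$, so $\eta_t$ is non-increasing. Fix $t$, and let
$$A=A_t\cdots A_1,\qquad f_j=\frac{Ae_j}{\langle\nu,Ae_j\rangle}.$$
Then (11) gives
$$r_t^j=\frac{Ae_j}{G_0(j)}=\frac{f_j}{\langle G_t,f_j\rangle},\qquad X_t=G_t\sum_jx_j\frac{f_j}{\langle G_t,f_j\rangle}. \tag{12}$$
The vectors $f_j$ depend only on $A$, which is independent of $G_t$. Also $f_j=r_t^j/\langle\nu,r_t^j\rangle$, so
$$\max_j\|f_j-1\|_\infty\le4\eta_t\qquad\text{whenever }\eta_t\le1/2. \tag{13}$$
Thus, given $A$, the state $X_t$ is an explicit function of an exactly stationary vector.

### 5.2. A change of variables.

Let $f_0,\dots,f_d$ now be deterministic, with $\langle\nu,f_j\rangle=1$ and $\epsilon:=\max_j\|f_j-1\|_\infty\to0$. For $G\sim\Pi$, put
$$f=\sum_jx_jf_j,\qquad \delta_j=\langle G,f_j\rangle-1,\qquad r^j=\frac{f_j}{1+\delta_j},\qquad r=\sum_jx_jr^j,$$
and let $\Psi(G)=Gr$. We have $|\delta_j|\le\epsilon$, and $\mathbf E\delta_j^2\le\epsilon^2/N$ by (D1). Hence
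$$\mathbf E\|r-f\|\le C\sqrt N\sum_jx_j\mathbf E|\delta_j|\le C\epsilon. \tag{14}$$

Parametrise the open simplex by $G=e^\xi/\sum_ie^{\xi_i}$, with $\xi$ taken modulo constant vectors. In these coordinates $\Pi$ has density proportional to $\prod_iG(i)^{a_i}$. The vector $\Psi(G)$ is the gradient of
$$\xi\mapsto\sum_jx_j\log\langle e^\xi,f_j\rangle .$$
This function is strictly convex in every non-constant direction, so $\Psi$ is injective.

Use the same coordinates on the image. The derivative of $\Psi$ is then the map induced, modulo constants, by $I-Q$, where
$$Q(i,l)=\frac{G(l)}{r(i)}\sum_jx_j\,r^j(i)\,r^j(l).$$
The matrix $Q$ is stochastic and is similar to a positive semidefinite matrix, so its eigenvalues lie in $[0,1]$. Apart from the eigenvalue $1$ belonging to the constants, they sum to
$$\operatorname{tr}Q-1=\sum_i\frac{G(i)}{r(i)}\sum_jx_j\big(r^j(i)-r(i)\big)^2\le C\epsilon^2 .$$
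The Jacobian $J$ of $\Psi$ therefore satisfies $1-C\epsilon^2\le J\le1$, whatever the dimension.

At the point $\Psi(G)$, the density of $\mathcal L(\Psi(G))$ with respect to $\Pi$ is the reciprocal of $J\prod_ir(i)^{a_i}$. Consequently
$$\|\mathcal L(\Psi(G))-\Pi\|_{TV}=\mathbf E\Big(1-J\prod_ir(i)^{a_i}\Big)_+. \tag{15}$$

Suppose that $\|f-1\|\to\tau<\infty$. Since $\|r-1\|_\infty\le C\epsilon$,
$$\sum_ia_i\log r(i)=\sum_ia_i(r(i)-1)-\big(\tfrac12+O(\epsilon)\big)\|r-1\|^2 .$$
By (14), $\|r-1\|\to\tau$ in probability. The first sum on the right equals
$$N\sum_jx_j\Big(\frac1{1+\delta_j}-1\Big)=-N\langle G,f-1\rangle+O\Big(N\sum_jx_j\delta_j^2\Big).$$
The error term has mean absolute value $O(\epsilon^2)$. The main term is asymptotically $\text{Normal}(0,\tau^2)$, by (D2) if $\tau>0$ and by (D1) if $\tau=0$. So, with $\mathcal N$ standard normal, (15) tends to
$$\mathbf E\big(1-e^{\tau\mathcal N-\tau^2/2}\big)_+=\operatorname{erf}(\tau/\sqrt8).$$
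When $\|f-1\|\to\infty$ we use the trivial bound $1$. Passing to subsequences, we see that (15) is always at most $\operatorname{erf}(\|f-1\|/\sqrt8)+o(1)$.

We apply this bound and (14) conditionally on $A$, using (12), (13) and the convexity of total variation distance. This gives:

**Conclusion 4:** *For any scan, suppose that $\eta_t\to0$ in probability, and let $f=\sum_jx_jf_j$. Then $\|r_t-f\|\to0$ in probability, and*
$$\Delta_t(x)\le\mathbf E\operatorname{erf}\big(\|f-1\|/\sqrt8\big)+o(1).$$

### 5.3. Random-scan version.

Let the $i_t$ be independent and uniform on $\{1,\dots,d\}$. The vector $G_t$ is still independent of $A$, so Conclusion 4 still applies. Write $\operatorname{Var}_g(f)$ for the variance of $f$ under a probability vector $g$. If $i_1=i$, then
$$\operatorname{Var}_{G_0}(f)-\operatorname{Var}_{G_1}(A_1f)=\frac{G_0(i)G_0(0)}{G_0(i)+G_0(0)}\,\big(f(i)-f(0)\big)^2 .$$
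The coefficient on the right has mean at least $c/d$, by (D4). By (D1), $\mathbf E\operatorname{Var}_G(f)=\frac N{N+1}\operatorname{Var}_\nu(f)$. Since $G_1$ is independent of $A_1$, taking expectations and averaging over $i$ gives
$$\mathbf E\operatorname{Var}_\nu(A_1f)\le(1-c/d)\operatorname{Var}_\nu(f).$$

Hence $\mathbf E\operatorname{Var}_\nu(Ae_j)\le e^{-ct/d}$. Write $\operatorname{osc}$ for the maximum minus the minimum. By (12),
$$\eta_t\le\max_j\frac{\operatorname{osc}(Ae_j)}{G_0(j)} .$$
By Markov's inequality and (D3), if $t$ is a large enough multiple of $d\log d$, then $\eta_t\le1/d$ with probability tending to one. On this event $\|f-1\|\le Cd^{-1/2}$, so the distance tends to zero.

Conversely, until every coordinate has been updated, $X_t$ shares a coordinate with $x$, and so lies in a fixed $\Pi$-null set. The coupon collector's problem now gives the following. For $\alpha=\beta=1$, the upper bound is due to Chen et al. (2026).

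**Conclusion 5:** *The random-scan sampler converges in order $d\log d$ updates.*

## 6. Deterministic-Scan Version.

We return to $i_t\equiv t\pmod d$, and assume throughout this section that $t/d^3\to\infty$.

### 6.1. The ratios become flat.

We first show that $\eta_t\to0$. The argument is of Nash type (compare Diaconis and Saloff-Coste, 1996), with the random weights $G_t$. Some of these weights are very small, so we group the coordinates into blocks.

Fix an integer $K\ge2/\alpha$. Divide $1,\dots,d$ into consecutive blocks $I_1,I_2,\dots$ with sizes between $K$ and $2K$, and let $I_0=\{0\}$.

Fix $j$ and consider one sweep. Let $g$ and $\rho$ be the values of $G$ and $r^j$ at its start, and put
$$V=\sum_ig_i(\rho_i-1)^2 .$$
Let $l_k$ be a coordinate in $I_k$ at which $g$ is largest, and put
$$h_k=g_{l_k},\qquad W=\sum_{k\ge0}1/h_k .$$
For $\Lambda\ge2$, call the sweep *regular* if $W\le\Lambda d^2$. This does not depend on $j$. For $k\ge1$, the total mass of $I_k$ is a Beta variable whose reciprocal has mean $(N-1)/(\alpha|I_k|-1)\le N$. Together with (D3), this gives
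$$\mathbf P(\text{the sweep is not regular})\le C/\Lambda+o(1). \tag{16}$$

*The decrease in $V$.* Let $w_i$ and $R_i$ be the values of $G(0)$ and $r^j(0)$ just after coordinate $i$ is updated, with $w_0=g_0$ and $R_0=\rho_0$. Then
$$R_i=\frac{g_i\rho_i+w_{i-1}R_{i-1}}{g_i+w_{i-1}},$$
and this update decreases the weighted variance by exactly
$$g_i(\rho_i-R_i)^2+w_{i-1}(R_{i-1}-R_i)^2. \tag{17}$$
For $k\ge1$ define
$$\mathcal E_k=\sum_{l\in I_k}\min(g_l,h_{k-1})\,(\rho_l-\rho_{l_{k-1}})^2,\qquad \mathcal E=\sum_{k\ge1}\mathcal E_k .$$
These quantities are known at the start of the sweep.

Let $\Omega_k$ be the event that, in this sweep, all the Beta variables used in $I_{k-1}\cup I_k$ are at most $1/2$. Given the past, it has probability at least $c_1=\mathbf P(B_1\le1/2)^{4K}$. On $\Omega_k$ we have $w_i\ge2^{-4K}h_{k-1}$ for $l_{k-1}\le i\le\max I_k$. For $l\in I_k$, apply Cauchy–Schwarz along the sequence
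$$\rho_{l_{k-1}},\ R_{l_{k-1}},\ R_{l_{k-1}+1},\ \dots,\ R_l,\ \rho_l .$$
This shows that, on $\Omega_k$, the quantity $\mathcal E_k$ is at most $C$ times the sum of (17) over the updates in $I_{k-1}\cup I_k$. So the sweep decreases $V$ by at least $c\sum_k\mathcal E_k\mathbf 1_{\Omega_k}$.

Call the sweep *successful for $j$* if $\sum_k\mathcal E_k\mathbf 1_{\Omega_k}\ge c_1\mathcal E/2$. The left side is at most $\mathcal E$ and has conditional mean at least $c_1\mathcal E$. So success has conditional probability at least $c_1/2$.

*A lower bound on $\mathcal E$.* For $l\in I_k$ with $k\ge1$ and $g_l<h_{k-1}$, let $\rho_l'=\rho_{l_{k-1}}$. For all other $l$, let $\rho_l'=\rho_l$. Then $\sum_lg_l(\rho_l-\rho_l')^2\le\mathcal E$, and
$$\operatorname{osc}\rho'\le\sum_{k\ge1}\sqrt{\frac{\mathcal E_k}{\min(h_k,h_{k-1})}}+2\max_{k\ge1}\sqrt{\frac{\mathcal E_k}{h_{k-1}}}\le4\sqrt{W\mathcal E}.$$
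Since $\sum_lg_l(\rho_l-1)=0$ and $\sum_lg_l|\rho_l-1|\le2$,
$$V=\sum_lg_l(\rho_l-1)\rho_l'+\sum_lg_l(\rho_l-1)(\rho_l-\rho_l')\le4\sqrt{W\mathcal E}+\sqrt{V\mathcal E}.$$
Hence $\mathcal E\ge c\min(V,V^2/W)$. A regular successful sweep therefore decreases $V$ by at least
$$c\min\Big(V,\ \frac{V^2}{\Lambda d^2}\Big), \tag{18}$$
and no sweep increases it.

*Many sweeps.* Take $n=\lfloor t/(2d)\rfloor$ sweeps, so that $n/d^2\to\infty$. By comparison with a binomial variable, with probability at least $1-(d+1)e^{-cn}$ every $j$ has at least $c_1n/4$ successful sweeps. By (16) and Markov's inequality, with probability at least $1-C/\Lambda-o(1)$ at most $c_1n/8$ sweeps are not regular.

By (D3), with probability tending to one, we start with $V\le1/G_0(j)\le d^C$ for every $j$. By (18), $O(\log d)$ regular successful sweeps bring $V$ below $\Lambda d^2$. Each later one increases $1/V$ by at least $c/(\Lambda d^2)$. So on these events $V\le C\Lambda d^2/n$ at time $T=nd$, for all $j$. Since $\Lambda$ is arbitrary,
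$$\max_j\sum_lG_T(l)\big(r_T^j(l)-1\big)^2\to0\quad\text{in probability}. \tag{19}$$

*From mean square to maximum.* Let
$$\tilde r^{\,i}=\frac{A_{T+1}^T\cdots A_{2T}^T\,e_i}{G_T},$$
where the superscript denotes transpose. By Section 5.1, this is the ratio after $n$ sweeps for a copy of our chain which scans in reverse order. That copy is driven by $B_{2T}',\dots,B_{T+1}'$, and its stationary companion starts at $G_{2T}$. So (19) also holds for the vectors $\tilde r^{\,i}$.

Both $\tilde r^{\,i}$ and $r_T^j$ have mean one under $G_T$. Therefore
$$r_{2T}^j(i)-1=\sum_lG_T(l)\big(\tilde r^{\,i}(l)-1\big)\big(r_T^j(l)-1\big).$$
Cauchy–Schwarz and $\eta_t\le\eta_{2T}$ now give:

**Conclusion 6:** *If $t/d^3\to\infty$, then $\eta_t\to0$ in probability.*

### 6.2. The ratios follow the means.

We next compare $r_t$ with $1+m_t$, to a root mean square accuracy of $o(d^{-1/2})$.

By (9) and (10), the sum over $t_0\le t$ of the quantities
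$$\sum_{s\le t_0}\mathbf ES_s^2\sum_{n>t_0-s}\kappa(n) \tag{20}$$
is at most $C(t/d^2)\,d^2=Ct$. So we can fix a deterministic $t_0\in[t/4,t/2]$ for which (20) is at most $C$. For $s\ge t_0$ define
$$H_s=A_s\cdots A_{t_0+1}m_{t_0},\qquad c_*=1-\langle G_{t_0},m_{t_0}\rangle,\qquad Z_s=X_s-G_s(c_*+H_s).$$
Then $Z_s$ has total mass zero, and $Z_s=M_sZ_{s-1}$ by (11). Also
$$r_t=c_*+H_t+Z_t/G_t. \tag{21}$$
We shall apply Conclusion 2 twice, to $Z$ with the variables $B_s$, and to $H$ with the variables $B_s'$.

*The term $Z_t/G_t$.* For a deterministic signed vector $z$, let $\bar S_s(z)$ be the mean pooled mass at time $s>t_0$ when the state at time $t_0$ is $z$. Define the Hilbert seminorm
$$\|z\|_*^2=\sum_{s>t_0}\Big(\bar S_s(z)-\frac1\mu\sum_iz(i)\Big)^2 .$$
We have $\|\nu\|_*=0$, and $\|e_i\|_*^2\le Cd$ by (6). Now write
$$Z_{t_0}=(X_{t_0}-\mathbf EX_{t_0})-(G_{t_0}-\nu)m_{t_0}-c_*(G_{t_0}-\nu)+(1-c_*)\nu .$$

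Taking conditional expectations in (7) shows that $\mathbf E\|X_{t_0}-\mathbf EX_{t_0}\|_*^2$ is $v$ times (20). For any deterministic $\phi$, (D1) gives
$$\mathbf E\|(G_{t_0}-\nu)\phi\|_*^2\le\frac1{N+1}\sum_i\nu_i\,\phi(i)^2\,\|e_i\|_*^2\le C\|\phi\|_\infty^2 .$$
By (5), both $m_{t_0}$ and $c_*$ are bounded. Hence $\mathbf E\|Z_{t_0}\|_*^2\le C$.

Let $S_s^Z$ be the pooled masses of $Z$. Since $Z_{t_0}$ is independent of the later $B_s$, Conclusion 2 gives
$$\sum_{s>t_0}\mathbf E(S_s^Z)^2\le C .$$
The norm $\|Z_s\|_1=\sum_i|Z_s(i)|$ is non-increasing. For $s\ge t_0+d$, it is at most the sum of $|S_n^Z|$ over the last $d$ updates. Put $t_1=\lfloor3t/4\rfloor$. Applying Cauchy–Schwarz and averaging over disjoint intervals of length $d$ in $(t_0,t_1]$, we get
$$\mathbf E\|Z_{t_1}\|_1^2\le Cd^2/t=o(1/d).$$

Finally, since $Z_{t_1}$ has total mass zero,
$$\frac{Z_t}{G_t}=\sum_jZ_{t_1}(j)\Big(\frac{M_t\cdots M_{t_1+1}e_j}{G_t}-1\Big).$$
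Conclusion 6, applied to the interval $(t_1,t]$, shows that the brackets tend to zero uniformly, in probability. Hence
$$\|Z_t/G_t\|\le\sqrt N\,\|Z_t/G_t\|_\infty\to0\quad\text{in probability}. \tag{22}$$

*The term $H_t$.* Now let $R_s=H_s(0)$ for $s>t_0$, and $R_s=\bar R_s$ for $s\le t_0$. For $s>t_0$,
$$R_s=B_s'R_{s-d}+(1-B_s')R_{s-1}.$$
The same holds for $d<s\le t_0$, with $\theta$ in place of $B_s'$. With this convention, the differences $D_s=R_{s-d}-R_{s-1}$ satisfy, for $s>t_0$,
$$\begin{aligned}D_s&=(R_{s-d}-R_{s-d-1})+(R_{s-d-1}-R_{s-1})\\&=B_{s-d}'D_{s-d}+(1-B_{s-1}')D_{s-1}.\end{aligned}$$
This is the recursion (1) again, with deterministic inputs supplied by the times up to $t_0$. Since $\mathbf ED_s=\bar R_{s-d}-\bar R_{s-1}$, Conclusion 2 and (5) give
$$\max_{t_0<s\le t}\mathbf ED_s^2=o(d^{-2}).$$

Put $Y=\mu^{-1}\sum_{t_0<n\le t}(B_n'-\theta)D_n$. Solving the recursion for $R$ gives, for $t-d<s\le t$,
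$$R_s-\bar R_s-Y=\sum_{t_0<n\le t}(B_n'-\theta)\,D_n\,\tilde u(s-n).$$
The summands are orthogonal. So by (6), this has second moment $o(1/d)$, uniformly in $s$. The coordinates of $H_t-m_t$ are precisely these differences $R_s-\bar R_s$. Therefore
$$\mathbf E\|H_t-m_t-Y\|^2\to0. \tag{23}$$

By (21)–(23), the vector $r_t-1-m_t$ differs from a constant vector by a term whose norm tends to zero in probability. By Conclusions 4 and 6, the same is true of $f-1-m_t$. But $f-1-m_t$ has mean zero under $\nu$, so its nearest constant vector is zero. This proves:

**Conclusion 7:** *If $t/d^3\to\infty$, then $\|f-1-m_t\|\to0$ and $\|r_t-1-m_t\|\to0$ in probability, uniformly in $x$.*

### 6.3. The distance to stationarity.

Conclusions 4, 6 and 7 give the upper bound
$$\Delta_t(x)\le\operatorname{erf}(\sigma_t/\sqrt8)+o(1).$$

For the lower bound, we may pass to a subsequence on which $\sigma_t$ converges in $[0,\infty]$. There is nothing to prove if the limit is $0$, so assume that it is not. Consider the statistic
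$$\Theta(z)=N\langle z,m_t\rangle/\sigma_t .$$
By (5), $\|m_t\|_\infty\to0$. So $\Theta(G_t)$ is asymptotically standard normal, by (D2). With $\phi=r_t-1-m_t$,
$$\Theta(X_t)-\Theta(G_t)=\frac N{\sigma_t}\langle G_t,m_t^2\rangle+\frac N{\sigma_t}\langle G_t,m_t\phi\rangle .$$

The first term has mean $\sigma_t$ and, by (D1), variance at most $\|m_t\|_\infty^2$. The second has absolute value at most
$$\|\phi\|\,\Big(\frac{N^2}{\sigma_t^2}\sum_i\frac{G_t(i)^2m_t(i)^2}{a_i}\Big)^{1/2}.$$
The bracket has bounded mean, and $\|\phi\|\to0$ in probability by Conclusion 7. Hence $\Theta(X_t)-\Theta(G_t)-\sigma_t\to0$ in probability.

The probabilities of the set $\{\Theta>\sigma_t/2\}$ under $\mathcal L(X_t)$ and under $\Pi$ therefore differ by $\mathbf P(|\mathcal N|\le\sigma_t/2)+o(1)$. This matches the upper bound, and proves our main result.

**Conclusion 8:** *Fix $\alpha,\beta>0$. For the deterministic scan, if $d\to\infty$ and $t/d^3\to\infty$, then*
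$$\sup_x\Big|\,\Delta_t(x)-\operatorname{erf}\big(\sigma_t(x)/\sqrt8\big)\Big|\to0 .$$

### 6.4. Cutoff.

Combining Conclusions 1 and 8 gives, uniformly in $x$,
$$\Delta_{t_\lambda}(x)=\operatorname{erf}\Big(\tfrac12\sqrt\alpha\,e^{-\lambda}|\hat x|\Big)+o(1).$$
Now $|\hat x|\le1$, with equality when all the mass is in the slack. That state is the origin of the pyramid and the centre of the ball. Also, $\Delta_t(x)$ is non-increasing in $t$, since each update preserves $\Pi$. Substituting the parameters of Section 2, we obtain:

**Conclusion 9:** *Fix $p>0$ and $\lambda\in\mathbf R$. For the deterministic-scan Gibbs sampler on the unit $\ell_p$ ball in $\mathbf R^d$, the worst-case total variation distance after*
$$\Big\lfloor\frac{d^3(\log d+2\lambda)}{4\pi^2p(p+1)}\Big\rfloor$$
*updates tends to $\operatorname{erf}\big(e^{-\lambda}/(2\sqrt p)\big)$. So does the distance when the sampler starts at the origin. The same holds, with $p=1$, for the continuous pyramid. The cyclic pair scans on the simplex and on the sphere both have cutoff at $d^3\log d/(8\pi^2)$ updates, with a window of order $d^3$.*

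## 7. Discussion.

Passing from the discrete pyramid to the continuous one multiplies both convergence times by $\log d$, so the factor $d^2$ between the scans is unchanged. The two logarithms behave differently, however. Random scan needs its logarithm from every starting point, because every coordinate must be selected. For deterministic scan it depends on the start. At $x=\nu$, which in the ball means $|y_i|=(d+p)^{-1/p}$ for all $i$, we have $\sigma_t=0$ for every $t$. Conclusions 3 and 8 then show that convergence takes order $d^3$ updates. So this point, close to the boundary, is a better start than the centre by a factor of order $\log d$.

The ball also bears on the suggestion of Roberts and Rosenthal (2015) that the signs of correlations should guide the choice of scan. Its covariance matrix is a multiple of the identity, yet every fixed order is slower than random scan by a factor of order $d^2$. The relevant negative correlations are those between the powers $|y_i|^p$. The example thus agrees with the spirit of their rule, but shows that the covariance matrix alone may fail to reveal the difficulty.

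Our estimates are for fixed $\alpha$ and $\beta$. They do not describe the passage, as $p$ grows with $d$, to the cube, where one sweep suffices. Nor have we determined the limiting distance at times of order exactly $d^3$, or the leading constant for random scan. Conclusion 4 holds for every scan, and may help with other update orders.

## References

P. Caputo, C. Labbé, and H. Lacoin (2020), Mixing time of the adjacent walk on the simplex. Ann. Prob. **48**, 2449–2493.

Q. Chen, J. Liu, M. Qin, L.J. Schulman, F. Song, P. Yao, and M. Zhao (2026), A tale of two walks: from Kac to KMP and back. arXiv:2609.38044.

C. Defant (2026), Cutoff for the adjacent transposition shuffle on a cycle. arXiv:2609.40076.

A. De Masi, P.A. Ferrari, and D. Gabrielli (2024), Hidden temperature in the KMP model. J. Stat. Phys. **191**.

P. Diaconis and L. Saloff-Coste (1996), Nash inequalities for finite Markov chains. J. Theoret. Prob. **9**, 459–510.

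P.A. Ferrari and L.R.G. Fontes (1998), Fluctuations of a surface submitted to a random average process. Electron. J. Prob. **3**.

J. Gaitonde and E. Mossel (2024), Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

C. Giardinà, F. Redig, and B. van Tol (2025), Intertwining and propagation of mixtures for generalized KMP models and harmonic models. J. Stat. Phys. **192**.

B. He, C. De Sa, I. Mitliagkas, and C. Ré (2016), Scan order in Gibbs sampling: models in which it matters and bounds on how much. Adv. Neural Inf. Process. Syst. **29**.

C. Kipnis, C. Marchioro, and E. Presutti (1982), Heat flow in an exactly solvable model. J. Stat. Phys. **27**, 65–74.

H. Lacoin (2016), The cutoff profile for the simple exclusion process on the circle. Ann. Prob. **44**, 3399–3430.

G.O. Roberts and J.S. Rosenthal (2015), Surprising convergence properties of some simple Gibbs samplers under various scans. Int. J. Stat. Prob. **5(1)**, 51–60.

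A. Smith (2014), A Gibbs sampler on the $n$-simplex. Ann. Appl. Prob. **24(1)**, 114–130.

R. Sun and Y. Ye (2021), Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. **185**, 487–520.

D.B. Wilson (2003), Mixing time of the Rudvalis shuffle. Electron. Comm. Prob. **8**, 77–85.
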